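\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}

\title{\textbf{Credibility without Selection in Difference-in-Differences:\\
A Semicircle Law for Many Cohorts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A pre-trend screen keeps the cohorts whose estimated pre-trends are flat, but credibility
belongs to the true pre-trends. We ask how well one can learn an average effect for the cohorts whose
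true pre-trend lies within $\Delta$ standard errors of zero, in Wald distance, when the data cannot tell
which cohorts these are. We consider $K$ independent Gaussian cohort estimates with known covariance,
bounded post-treatment means, and a fixed share of exactly flat cohorts. No separation from the threshold
is assumed. For fixed $\Delta$, every screen, and every other convex weighting based on the pre-trends,
keeps a worst-case bias of order at least $e^{-\Delta^2/2}$ as $K$ grows. Signed weights remove it. They
estimate a convex average over the credible cohorts alone, with an interval that covers in finite
samples. The error exponent is
\[
I=\int_0^\Delta\sqrt{(\log K-\pi^2u^2/4)_+}\,du,
\]
and, given two or more pre-periods or uncorrelated pre- and post-period errors, no procedure has a better
one, even under homogeneous effects. At fixed $\Delta$ the minimax error is then
$e^{-\Delta\sqrt{\log K}}$ up to powers of $\log K$. When $\Delta$ is proportional to $\sqrt{\log K}$ it
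is a power of $K$ given by the semicircle distribution. The average is causal under parallel trends for
the credible cohorts, and a level bound covers any remaining violation.
\end{abstract}

\medskip
\noindent\textbf{Keywords. } Difference-in-differences, Pre-trends, Honest inference, Deconvolution,
Minimax rates.

\smallskip
\noindent\textbf{JEL classification. } C14, C21, C23.

\section{Introduction}

When parallel trends is plausible for only some treated cohorts, one can report an effect for those
cohorts and leave the others out. \citet{ac} formalize this as the credible-subpopulation local average
treatment effect on the treated (LATT). Two subpopulations appear in their analysis. One is $\hat S$, the
cohorts whose estimated pre-trends pass a flatness screen. The other is $S^\ast$, the cohorts whose true
pre-trends would pass it. For the first they combine the conditional inference of \citet{lee} with the
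sensitivity bounds of \citet{rr}. For the second they require the screen to be consistent, so that
$\hat S=S^\ast$ with probability tending to one.

The two sets differ most when the groups are numerous and individually noisy, as with counties or firms.
Some groups with steep pre-trends then pass by chance, and adding groups adds such errors in proportion.
The sensitivity bound must absorb their violations, however large the study. Arora and Chand accordingly
advise using groups large enough to be assessed one at a time. This raises a question. Can an effect for
the truly credible cohorts be learned without learning which cohorts they are, and if so, how precisely?

We answer it in a Gaussian model of $K$ independent cohorts with known covariance. Post-treatment means
are bounded, and a fixed share of cohorts have exactly flat pre-trends. The other pre-trends are
unrestricted and may crowd the threshold. The researcher calls a cohort credible if its true pre-trend is
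within Wald distance $\Delta$ of zero. The answer has three parts. First, at fixed $\Delta$ selection
cannot succeed. Any convex weighting based on the pre-trends places, in the worst case, a weight of order
at least $e^{-\Delta^2/2}$ on cohorts outside $S^\ast$. Second, signed weights can. The cohorts that
narrowly fail a screen resemble those that wrongly pass it, so the former can be used to subtract the
latter. The estimand remains a convex average over $S^\ast$, and we give an interval for it that is valid
at every $K$. Third, and mainly, we find the exact error exponent. With $L=\log K$, we attain error
$e^{-(1+o(1))I}$ whenever $\Delta$ is bounded away from zero, where
\begin{equation}\label{eq:I}
I=\int_0^\Delta\sqrt{(L-\pi^2u^2/4)_+}\,du .
\end{equation}
With at least two pre-periods, or uncorrelated pre- and post-period errors, no estimator or honest
interval has a larger exponent. This holds however the credible cohorts are weighted in the target, and
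even if all cohorts have the same effect.

The closest work in difference-in-differences is \citet{ac} and its sequel \citet{arora}, which weights
cohorts by the inverse variance of their violations and learns the weights in a hierarchical Bayesian
model. There the weights become known as the pre-period lengthens. Here the pre-period is fixed and the
weight of an individual cohort is never learned. The literature on pre-testing \citep{roth} studies
estimates conditional on passing a test, whereas our target does not depend on the noise.

The form of our estimator is classical. It is a ratio of deconvolution kernel sums \citep{sc,ft}, and
\citet{eiww} likewise read weights on a noisy variable as weights on a latent one. Fourier weights are
also used to count null means \citep{jin,cj,cv} and to locate them, at logarithmic rates
\citep{kg}. \citet{assure} combine a frequency cutoff with Stein's identity, as we do, to estimate at
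nearly the root-$K$ rate the expected payoff from units selected on their noisy estimates. That target
weights the true means by a Gaussian-smoothed indicator, which vanishes nowhere. Ours must give weight
zero to every cohort outside $S^\ast$. To our knowledge, the exponent \eqref{eq:I} for this problem, the
nonnegative kernel that attains it, and the matching lower bound are new. The kernel is built from
windows of Kaiser--Bessel type \citep{ks,lewitt}. The idea of superposing them over a range of bandwidths
comes from the description of equilibrium potentials in \citet{br}, and the underlying extremal problem
is of the type studied by \citet{bm}. The lower bound uses the duality between estimators and pairs of
priors \citep{pw} and a moment-matching step as in \citet{cl}.

Section~\ref{sec:latt} defines the target and the estimator, and Section~\ref{sec:honest} gives the
interval. Section~\ref{sec:pays} states the minimax result, and Section~\ref{sec:conc} concludes.
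Appendix~\ref{app:kernel} constructs the kernel and Appendix~\ref{app:proofs} contains the remaining
proofs.

\section{The population LATT}\label{sec:latt}

\subsection{Setup}

Cohort $g=1,\dots,K$ has $p\ge1$ estimated pre-treatment coefficients $\hat\beta_{g,\mathrm{pre}}$, with
covariance $\Sigma_{\mathrm{pre}}$, and an aggregated post-treatment coefficient $Y_g$. A cohort may be
any treated group with its own event study. Put
$X_g=\Sigma_{\mathrm{pre}}^{-1/2}\hat\beta_{g,\mathrm{pre}}$. Its mean $\mu_g$ is the true pre-trend in
standard-error units. The mean of $Y_g$ is $\beta_g=\theta_g+V_g$, the causal effect plus the
post-treatment violation of parallel trends.

\begin{assumption}[Maintained conditions]\label{ass:main}
(i) The pairs $(X_g,Y_g)$ are independent and Gaussian, with $\mathrm{Var}(X_g)=\mathrm{Id}_p$,
$\mathrm{Var}(Y_g)=\sigma^2$ and $\mathrm{Cov}(X_g,Y_g)=\kappa$, where $\sigma$ and $\kappa$ are known
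and $\|\kappa\|<\sigma$. (ii) $|\beta_g|\le B$ for a known $B>0$. (iii) At least $\pi_0K$ cohorts have
$\mu_g=0$, where $\pi_0\in(0,1)$.
\end{assumption}

Let $\mathcal P$ be the set of configurations $(\mu_g,\beta_g)_{g\le K}$ satisfying (ii) and (iii). For
a threshold $\Delta>0$, the credible set is
\[
S^\ast=\{g:\|\mu_g\|<\Delta\}.
\]
Remark~\ref{rem:box} treats the maximum-coefficient screen. We write $L=\log K$ and $\omega=\sqrt L$.
The positive constants $c,C$ may change between occurrences and depend only on
$(p,\sigma,\kappa,B,\pi_0)$ and the level $\alpha\in(0,1/2)$. In particular they do not depend on
$\Delta$. Fourier transforms are $\hat h(t)=\int e^{it\cdot\mu}h(\mu)\,d\mu$.

\subsection{Estimand and identification}

\begin{definition}[Population LATT]
A kernel is a continuous integrable function $h:\R^p\to[0,\infty)$ with integrable Fourier transform. It
is credible if $h(0)=1$ and $h(\mu)=0$ for $\|\mu\|\ge\Delta$. When
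$\bar h=K^{-1}\sum_gh(\mu_g)>0$, set
\[
\theta_h=\frac{\sum_gh(\mu_g)\theta_g}{\sum_gh(\mu_g)},\qquad
\beta_h=\frac{\sum_gh(\mu_g)\beta_g}{\sum_gh(\mu_g)} .
\]
\end{definition}

For a credible kernel, $\theta_h$ is a LATT in the sense of \citet{ac}, with nonrandom, nonnegative
weights supported on $S^\ast$, and $\bar h\ge\pi_0$ on $\mathcal P$. If parallel trends holds on $S^\ast$
then $\theta_h=\beta_h$. If only $|V_g|\le M$ on $S^\ast$, then $|\theta_h-\beta_h|\le M$. If every cohort
is either exactly flat or outside $S^\ast$, then $\theta_h$ is the equally weighted effect for the flat
cohorts.

A lower bound should not depend on our choice of weights. Every convex average over $S^\ast$ lies in
\[
\mathcal H=\Big[\min_{g\in S^\ast}\beta_g,\ \max_{g\in S^\ast}\beta_g\Big],
\]
so the least one can ask of an estimator is that it come close to $\mathcal H$. Define
\[
R(K,\Delta)=\inf_{\tilde\theta}\sup_{\mathcal P}
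\big(\E\operatorname{dist}(\tilde\theta,\mathcal H)^2\big)^{1/2},\qquad
R_\alpha(K,\Delta)=\inf_{\tilde{\mathcal C}}\sup_{\mathcal P}\E|\tilde{\mathcal C}| .
\]
The first infimum is over all estimators. The second is over all intervals that intersect $\mathcal H$
with probability at least $1-\alpha$ throughout $\mathcal P$. Our upper bounds concern the specific
target $\beta_h$, and our lower bounds concern these weaker criteria.

\subsection{Selection and estimation}

The flatness screen, its randomized version, and the feasible soft weighting of \citet{ac} all average
the $Y_g$ with convex weights computed from the pre-trends. Such weights cannot avoid the cohorts outside
$S^\ast$.

\begin{proposition}[Every screen leaks]\label{prop:screen}
Maintain Assumption~\ref{ass:main} and put $q=(1-\pi_0)/2$. Let
$\tilde\theta=\lambda_0+\sum_{g=1}^K\lambda_gY_g$, where $\lambda_0,\dots,\lambda_K$ are functions of
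$(X_1,\dots,X_K)$ and independent randomization, and $\lambda_1,\dots,\lambda_K$ are nonnegative and sum
to one. Then
\[
\sup_{\mathcal P}\E\operatorname{dist}(\tilde\theta,\mathcal H)\ \ge\
B\big(q\,e^{-\Delta^2/2}-e^{-2q^2K}\big).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

We therefore allow the sample weights to be negative. Given a kernel $h$, define the real function
\begin{equation}\label{eq:w}
w(x)=(2\pi)^{-p}\int_{\|t\|\le\omega}\hat h(t)\,e^{\|t\|^2/2}\,e^{-it\cdot x}\,dt
\end{equation}
and the estimating function
\begin{equation}\label{eq:T}
T(\theta)=\frac1K\sum_{g=1}^K\big\{w(X_g)(Y_g-\theta)-\kappa\cdot\nabla w(X_g)\big\}.
\end{equation}
The gradient term corrects for the correlation between pre- and post-period errors. The estimator
$\hat\beta_h$ minimizes $|T(\theta)|$ over $[-B,B]$. Since $T$ is affine, it is a ratio of two sample
means, truncated to that range.

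\section{Honest inference}\label{sec:honest}

Two integrals, both computable from the kernel, control the bias and the noise:
\[
a_0=(2\pi)^{-p}\int_{\|t\|>\omega}|\hat h|\,dt,\qquad
a_1=(2\pi)^{-p}\int_{\|t\|\le\omega}|\hat h(t)|\,e^{\|t\|^2/2}
\big(2B+\sigma+\|\kappa\|\|t\|\big)\,dt .
\]
Put $r_\alpha=2Ba_0+a_1/\sqrt{\alpha K}$, write $r_1$ for its value at $\alpha=1$, and invert $T$ in the
manner of \citet{fieller}:
\[
\mathcal C_h=\{\theta\in[-B,B]:|T(\theta)|\le r_\alpha\}.
\]

\begin{proposition}[Finite-sample guarantees]\label{prop:finite}
Under Assumption~\ref{ass:main}(i)--(ii), for every $K\ge2$ and every kernel with $\bar h>0$,
\[
\Pr(\beta_h\in\mathcal C_h)\ge1-\alpha,\qquad
\big(\E(\hat\beta_h-\beta_h)^2\big)^{1/2}\le\frac{3r_1}{\bar h},\qquad
\E|\mathcal C_h|\le\frac{3r_\alpha}{\bar h}.
\]
If $h$ is credible and $|V_g|\le M$ on $S^\ast$, then $\mathcal C_h+[-M,M]$ covers $\theta_h$ with
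probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
For $X\sim\mathcal N(\mu,\mathrm{Id}_p)$ we have $\E e^{-it\cdot X}=e^{-it\cdot\mu-\|t\|^2/2}$, so
\[
W(\mu):=\E w(X)=(2\pi)^{-p}\int_{\|t\|\le\omega}\hat h(t)e^{-it\cdot\mu}\,dt,
\qquad \sup|W-h|\le a_0 .
\]
By Stein's identity, $\E[w(X_g)(Y_g-\beta_g)]=\kappa\cdot\E\nabla w(X_g)$. Since
$\sum_gh(\mu_g)(\beta_g-\beta_h)=0$, it follows that
\[
|\E T(\beta_h)|=\Big|\frac1K\sum_g(W-h)(\mu_g)(\beta_g-\beta_h)\Big|\le2Ba_0 .
\]
At $\theta=\beta_h$, each summand of \eqref{eq:T} has root mean square at most
$(2B+\sigma)\sup|w|+\|\kappa\|\sup\|\nabla w\|\le a_1$. Hence $\mathrm{Var}\,T(\beta_h)\le a_1^2/K$.
Chebyshev's inequality gives the coverage, and $T(\beta_h)$ has root mean square at most $r_1$.

Let $\bar w=K^{-1}\sum_gw(X_g)$, so that $T$ has slope $-\bar w$. The root mean square of
$2B(\bar w-\bar h)$ is at most $2Ba_0+2B\sup|w|/\sqrt K\le r_1$. For any $\theta,\theta'\in[-B,B]$,
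\[
\bar h\,|\theta-\theta'|\le|T(\theta)|+|T(\theta')|+2B|\bar w-\bar h| .
\]
Taking $(\theta,\theta')=(\hat\beta_h,\beta_h)$ and using $|T(\hat\beta_h)|\le|T(\beta_h)|$ gives the
error bound. Taking $\theta,\theta'\in\mathcal C_h$ gives the length bound. The last claim follows from
$|\theta_h-\beta_h|\le M$.
\end{proof}

Coverage does not use Assumption~\ref{ass:main}(iii), which serves only to keep $\bar h$ away from zero.
The level bound $M$ now has to hold only for cohorts whose true pre-trends are small. After a screen it
must also account for the steep cohorts that passed by chance.

\section{When signed weights pay}\label{sec:pays}

It remains to choose the kernel. Confining $h$ to a ball forces $\hat h$ to decay slowly, while
\eqref{eq:w} amplifies frequency $t$ by $e^{\|t\|^2/2}$. The theorem gives the best compromise and shows
that no other method has a better exponent. Let
\begin{equation}\label{eq:Dn}
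D=\min\{\Delta,\,2\omega/\pi\},\qquad n=\big\lceil D^{3/2}L^{-1/4}\big\rceil,\qquad
b(u)=\sqrt{L-\pi^2u^2/4},
\end{equation}
so that the exponent \eqref{eq:I} is $I=\int_0^Db(u)\,du$.

\begin{theorem}[Semicircle law]\label{thm:main}
Maintain Assumption~\ref{ass:main}. There is a $K_0$ such that the following hold for all $K\ge K_0$ and
all $\Delta>0$.
\begin{enumerate}
\item[(i)] For the credible kernel of Appendix~\ref{app:kernel}, throughout $\mathcal P$,
\[
\big(\E(\hat\beta_h-\beta_h)^2\big)^{1/2}+\E|\mathcal C_h|\ \le\ L^{Cn}e^{-I}.
\]
\item[(ii)] If $p\ge2$ or $\kappa=0$, then
\[
\min\{R(K,\Delta),\,R_\alpha(K,\Delta)\}\ \ge\ c\,L^{-2}e^{-I}.
\]
This bound persists when all cohorts are known to share one causal effect and parallel trends is known to
hold on $S^\ast$. In that case $\mathcal H$ is a single point, the overall average effect on the treated.
\end{enumerate}
\end{theorem}

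\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{corollary}[Exact exponents]\label{cor:exp}
Maintain Assumption~\ref{ass:main}, let $p\ge2$ or $\kappa=0$, and let $K\to\infty$. The following hold
for $R$, and equally for $R_\alpha$.
\begin{enumerate}
\item[(i)] If $\Delta$ is bounded away from zero, then $\log R=-(1+o(1))\,I$.
\item[(ii)] If $\Delta\le L^{1/6}$, in particular if $\Delta$ is fixed, then
$L^{-C}\le R\,e^{\Delta\sqrt L}\le L^C$.
\item[(iii)] If $\Delta=\varrho\sqrt L$ with $\varrho>0$ fixed, then $R=K^{-\gamma(\varrho)+o(1)}$, where
\[
\gamma(\varrho)=\frac2\pi\int_0^{x}\sqrt{1-u^2}\,du=\frac{\arcsin x+x\sqrt{1-x^2}}{\pi},
\qquad x=\min\{\pi\varrho/2,\,1\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The mean of the decreasing function $b$ on $[0,D]$ is at least its mean $\pi\omega/4$ on
$[0,2\omega/\pi]$. So $I\ge\pi D\omega/4$, and $n\log L=o(I)$ when $\Delta$ is bounded away from zero.
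This gives (i). Under (ii) we have $n=1$ and $D=\Delta$ for large $K$, and
$\omega-b(u)\le\pi^2u^2/(4\omega)$ gives $0\le\Delta\omega-I\le\pi^2/4$. Part (iii) follows from (i) by a
change of variables.
\end{proof}

Thus $\gamma(\varrho)$ is the probability that the semicircle distribution on $[-1,1]$ assigns to
$[0,x]$. Table~\ref{tab:exp} compares it with the ceiling $\varrho^2/2$ that
Proposition~\ref{prop:screen} places on the exponent of any screen. The gain is strict for every
$\varrho<1$, and in relative terms it is largest when pre-trends are noisiest.

\begin{table}[H]
\centering
\caption{Error exponents when $\Delta=\varrho\sqrt{\log K}$. An entry $\gamma$ stands for error
$K^{-\gamma+o(1)}$.}\label{tab:exp}
\begin{tabular}{lccccc}
\toprule
$\varrho$ & $0.1$ & $0.25$ & $0.5$ & $2/\pi$ & $1$\\
\midrule
Any screen, at most & $0.005$ & $0.031$ & $0.125$ & $0.203$ & $0.500$\\
Minimax & $0.100$ & $0.243$ & $0.442$ & $0.500$ & $0.500$\\
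\bottomrule
\end{tabular}
\end{table}

Past the end of the semicircle, the lower-order factors can be removed.

\begin{proposition}[The parametric rate]\label{prop:root}
Maintain Assumption~\ref{ass:main} and let $\Delta\ge\varrho\sqrt L$ for a fixed $\varrho>2/\pi$. There
is a credible kernel for which the root mean squared error of $\hat\beta_h$ and the expected length of
$\mathcal C_h$ are $O(K^{-1/2})$, uniformly on $\mathcal P$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

A screen needs $\varrho\ge1$ for this rate. When $\Delta^2$ is proportional to the sample size per
cohort, that is a requirement for $\pi^2/4\approx2.47$ times as many observations in each cohort.

\begin{remark}[The maximum-coefficient screen]\label{rem:box}
\citet{ac} bound every pre-treatment coefficient by a threshold $c_0$. Let coefficient $j$ have the
largest standard error $s_j$, and put $\Delta=c_0/s_j$. By Cauchy--Schwarz our $S^\ast$ is contained in
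their population set, so Theorem~\ref{thm:main}(i) applies to that set. Part (ii) also applies if
coefficient $j$ is uncorrelated with $Y_g$. Indeed, let $v=\Sigma_{\mathrm{pre}}^{1/2}e_j/s_j$, with $e_j$
the $j$th coordinate vector. Then $\kappa\cdot v=0$, and $\mu=sv$ meets their criterion exactly when
$|s|\le\Delta$. The priors in the proof lie on this line and put no mass on $|s|=\Delta$.
\end{remark}

\begin{remark}[A shared comparison group]\label{rem:shared}
Suppose errors $(u_g,u_g')$ are added to $(X_g,Y_g)$. They are independent of the cohorts' own errors,
arbitrarily dependent across $g$, and satisfy $\E(\|u_g\|^2+u_g'^2)\le C/K$. This describes a comparison
group at least as large as the treated sample. The kernel of Appendix~\ref{app:kernel} has $\hat h\ge0$
and $h(0)=1$, so $|W|\le1$ and $\|\nabla W\|\le\omega$. Conditional on the added errors, the means of
$T(\beta_h)$ and $\bar w$ move by at most a constant times $K^{-1}\sum_g(\omega\|u_g\|+|u_g'|)$. The
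expected conditional variance bounds change by a bounded factor. The root mean squared error bound thus
gains a term $C\sqrt{L/K}$. Since $e^{-I}\ge K^{-1/2}$, the bound on it in Theorem~\ref{thm:main}(i)
still holds. The interval would need a corresponding allowance.
\end{remark}

Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[H]
\caption{The LATT without selection}\label{alg}
\begin{enumerate}\setlength\itemsep{2pt}
\item Estimate an event study for each cohort and standardize its pre-treatment coefficients.
\item Choose $\Delta$, and compute $\hat h$ from \eqref{eq:fhat} and $w$ from \eqref{eq:w}.
\item Using all cohorts, minimize $|T(\theta)|$ over $[-B,B]$.
\item Report $\mathcal C_h+[-M,M]$ over a range of level bounds $M$.
\end{enumerate}
\end{algorithm}

\section{Conclusion}\label{sec:conc}

In the many-cohort Gaussian model, an effect for the truly credible cohorts can be learned even when none
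of them can be picked out. This takes negative weights in the estimator, though not in the estimand, and
the best error exponent is the area \eqref{eq:I} under an ellipse.

The results have limits. The interval is valid at every $K$, but the rate comparisons are asymptotic. We
have not optimized constants or run simulations, and we claim no gain in designs with a handful of
cohorts. The covariance is taken as known. For $\Delta>L^{1/6}$ our bounds agree in the exponent but
differ by a factor $L^{Cn}$. With a single pre-period whose error is correlated with the post-period
error, we prove only the upper bound.

\appendix

\section{The optimal kernel}\label{app:kernel}

Both bounds in Theorem~\ref{thm:main} rest on the area of a quarter ellipse,
\begin{equation}\label{eq:ellipse}
\int_0^\infty\sqrt{(L-y^2-\pi^2u^2/4)_+}\,du=\tfrac12(L-y^2)_+=:Q(y).
\end{equation}
On the right is the logarithm of the noise amplification that the sample can afford at frequency $y$. On
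the left is a superposition of the growth rates of Kaiser--Bessel windows with bandwidths $b(u)$. We
convolve such windows, realized as probability distributions so that the kernel is nonnegative.

Let $z=(z',z_{p+1})$ be uniform on the unit sphere of $\R^{p+1}$, and let $Z(k)=\E e^{kz_{p+1}}$. This is
an even entire function with $|Z(k)|\le e^{|\mathrm{Re}\,k|}$. For real $k\ge0$, the cap
$\{z_{p+1}\ge1-1/(1+k)\}$ has probability at least $c(1+k)^{-p/2}$, so
\begin{equation}\label{eq:Z}
Z(k)\ge c\,e^k(1+k)^{-p/2}.
\end{equation}
Let $U(k)$ be distributed as $z'$ under the tilted density $e^{kz_{p+1}}/Z(k)$. It is symmetric and
$\|U(k)\|\le1$. Rotation invariance gives $\E e^{a\cdot z}=Z(\sqrt{a\cdot a})$ for real $a$, and hence
for complex $a$, since both sides are entire. Therefore
\begin{equation}\label{eq:cf}
\E e^{it\cdot U(k)}=Z\big(\sqrt{k^2-\|t\|^2}\big)/Z(k).
\end{equation}
Under the tilt, $z_{p+1}$ has density proportional to $e^{ky}(1-y^2)^{p/2-1}$ on $(-1,1)$. Integration by
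parts gives, for $k>0$,
\begin{equation}\label{eq:var}
\E\|U(k)\|^2=\E(1-z_{p+1}^2)=(p/k)\,\E z_{p+1}\le p/k .
\end{equation}

With $D$, $n$ and $b$ as in \eqref{eq:Dn}, put $\eta=D/L$, $d=(D-\eta)/n$, $b_j=b(jd)$ and
$k_j=db_j/2$. Let $f$ be the density of
\[
\xi=\frac\eta2\,U_0+\frac d2\sum_{j=1}^nU(k_j),
\]
where $U_0$ is uniform on the unit ball of $\R^p$ and the summands are independent. Write $f_0$ for the
density of $\eta U_0/2$. The kernel is $h=f*f/\|f\|_2^2$. By \eqref{eq:cf},
\begin{equation}\label{eq:fhat}
\hat h=\frac{\hat f^2}{\|f\|_2^2},\qquad
\hat f(t)=\hat f_0(t)\prod_{j=1}^n\frac{Z\big(\frac d2\sqrt{b_j^2-\|t\|^2}\big)}{Z(k_j)} .
\end{equation}

\begin{lemma}\label{lem:kernel}
For large $K$ and every $\Delta>0$, $h$ is a credible kernel, $\hat h\ge0$, and
\[
(2\pi)^{-p}\int\hat h(t)\,e^{-Q(\|t\|)}\,dt\le L^{Cn}e^{-I}.
\]
\end{lemma}

\begin{proof}
The density $f$ is bounded, symmetric and supported in the ball of radius $(\eta+nd)/2=D/2$. So $h$ is
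continuous and nonnegative, $h(0)=1$, and $h(\mu)=0$ for $\|\mu\|\ge D$. Also $\hat f$ is real and square
integrable, so $\hat h$ is nonnegative and integrable.

Let $J=2\sum_j\log Z(k_j)$. Since $b$ is decreasing, \eqref{eq:ellipse} gives
$\sum_jd\sqrt{(b_j^2-\|t\|^2)_+}\le Q(\|t\|)$. Hence $\hat f(t)^2\le\hat f_0(t)^2e^{Q(\|t\|)-J}$. Write
$\vol(y)$ for the volume of a ball of radius $y$. Plancherel's identity gives
$(2\pi)^{-p}\int\hat f_0^2=1/\vol(\eta/2)$, and Cauchy--Schwarz gives $\|f\|_2^2\ge1/\vol(D/2)$. The
quantity in the lemma is therefore at most $(D/\eta)^pe^{-J}=L^pe^{-J}$.

By \eqref{eq:Z} and $k_j\le L$, we have $J\ge\sum_jdb_j-Cn\log L$. Finally,
\[
\sum_{j=1}^ndb_j\ \ge\ \int_0^{nd}b(u)\,du-d\,\{b(0)-b(nd)\}\ \ge\
I-\eta\omega-\frac{\pi^2D^3}{4n\omega}\ \ge\ I-1-\frac{\pi^2n}{4},
\]
because $\eta\omega=D/\omega\le1$ and $n^2\ge D^3/\omega$.
\end{proof}

\section{Omitted proofs}\label{app:proofs}

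\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Fix a unit vector $v$. Draw the $\mu_g$ independently, equal to $0$ with probability $1-q$ and to each of
$\pm\Delta v$ with probability $q/2$. The likelihood ratio of $g\notin S^\ast$ against $g\in S^\ast$ is
$e^{-\Delta^2/2}\cosh(\Delta v\cdot X_g)\ge e^{-\Delta^2/2}$. So, whatever pre-trends are observed, the
posterior probability that $g\notin S^\ast$ is at least $qe^{-\Delta^2/2}$. The leaked weight
$N=\sum_{g\notin S^\ast}\lambda_g\in[0,1]$ thus has mean at least $qe^{-\Delta^2/2}$ under the prior. By
Hoeffding's inequality, Assumption~\ref{ass:main}(iii) fails with probability at most $e^{-2q^2K}$. Hence
some $(\mu_g)$ satisfying it has $\E N\ge qe^{-\Delta^2/2}-e^{-2q^2K}$.

Set $\beta_g=0$ on $S^\ast$, and set $\beta_g$ equal either to $B$ for all $g\notin S^\ast$ or to $-B$
for all of them. In both cases $\mathcal H=\{0\}$. With the same noise, the two estimates differ by
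$2BN$, so one of them has mean absolute value at least $B\,\E N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\varepsilon=L^{Cn}e^{-I}$ be the bound of Lemma~\ref{lem:kernel}. For $\|t\|>\omega$ we have $Q=0$,
so $a_0\le\varepsilon$. For $\|t\|\le\omega$ we have $e^{\|t\|^2/2}=\sqrt Ke^{-Q(\|t\|)}$, so
$a_1\le(2B+\sigma+\|\kappa\|\omega)\sqrt K\,\varepsilon$. Thus $r_\alpha\le C\omega\varepsilon$. Apply
Proposition~\ref{prop:finite} with $\bar h\ge\pi_0$.
\end{proof}

For the lower bound we show that cohorts outside $S^\ast$ can imitate, at all detectable frequencies, a
fraction $e^{-I}$ of any symmetric population inside it. We use the Paley--Wiener theorem: the Hardy
space $H^2$ of the upper half-plane consists exactly of the Fourier transforms of $L^2$ functions
supported on $[0,\infty)$. This space is closed under multiplication by bounded analytic functions.

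\begin{lemma}[Imitation]\label{lem:mask}
Let $L\ge1$, $0<\Delta<2\omega/\pi$ and $\epsilon=e^{-I}$. Let $\Lambda_0$ be a symmetric nonnegative
measure on $\R$ of mass at most one. There is a real $\rho\in L^2(\R)$, vanishing on $(-\Delta,\Delta)$,
such that $\|\rho\|_2^2\le C\omega$ and, for every $\varsigma\in[1/2,1]$,
\[
\int|\epsilon\hat\Lambda_0(t)-\hat\rho(t)|^2e^{-\varsigma t^2}\,dt\le C\omega\,e^{-\varsigma L}.
\]
\end{lemma}

\begin{proof}
For $z=x+iy$ with $y>0$, define
\[
\Psi(z)=\int_0^\Delta\sqrt{b(u)^2-z^2}\,du
\]
with the principal root. This function is analytic and extends continuously to the real line. For real
$a$,
\[
2\big(\mathrm{Re}\sqrt{a^2-z^2}\big)^2=|a^2-z^2|+a^2-x^2+y^2\ge2y^2 .
\]
So $\mathrm{Re}\,\Psi(z)\ge\Delta y$, and $\Theta(z)=e^{-\Psi(z)-i\Delta z}$ is analytic with
$|\Theta|\le1$. On the real line $\Psi(-t)=\overline{\Psi(t)}$, and
\[
F(t):=\mathrm{Re}\,\Psi(t)=\int_0^\Delta\sqrt{(b(u)^2-t^2)_+}\,du\in[0,I].
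\]
Put $t_0=b(\Delta)$. For $|t|<t_0$, $\Psi(t)=F(t)$ is real. For $|t|\ge t_0$, the integrand in
\eqref{eq:ellipse} at $y=|t|$ vanishes for $u\ge\Delta$, so $F(t)=Q(|t|)$.

Let $G(t)=\epsilon e^{F(t)}\hat\Lambda_0(t)\mathbf 1\{|t|<t_0\}$. It is real and even, and $|G|\le1$.
Hence it is the Fourier transform of a real even $L^2$ function. Let $G_+\in H^2$ be the transform of the
restriction of that function to $[0,\infty)$. Then
\[
G_+(t)+G_+(-t)=G(t),\qquad\|G_+\|_2^2\le\|G\|_2^2\le2\omega .
\]
Since $\Theta G_+\in H^2$, the function $e^{-\Psi}G_+=e^{i\Delta t}\Theta G_+$ is the transform of some
$\rho_+\in L^2$ supported on $[\Delta,\infty)$. Conjugate symmetry of the transform makes $\rho_+$ real.
Set $\rho(s)=\rho_+(s)+\rho_+(-s)$. It vanishes on $(-\Delta,\Delta)$, and $F\ge0$ gives
$\|\rho\|_2^2\le C\omega$.

For $|t|<t_0$ we have $\hat\rho=e^{-F}G=\epsilon\hat\Lambda_0$. For $|t|\ge t_0$, using
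$\epsilon\le e^{-F(t)}$,
\[
|\epsilon\hat\Lambda_0(t)-\hat\rho(t)|\le e^{-Q(|t|)}\big(1+|G_+(t)|+|G_+(-t)|\big).
\]
Now $2Q(|t|)+\varsigma t^2\ge\varsigma L$ for all $t$, and
$\int_{|t|>\omega}e^{-\varsigma t^2}dt\le Ce^{-\varsigma L}$. Squaring and integrating gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose a unit vector $v$ with $\kappa\cdot v=0$, which is possible because $p\ge2$ or $\kappa=0$.
Restrict to $\mu_g=s_gv$. Then $v\cdot X_g\sim\mathcal N(s_g,1)$ and
$Y_g-\kappa\cdot X_g\sim\mathcal N(\beta_g,\sigma_0^2)$ are independent, where
$\sigma_0^2=\sigma^2-\|\kappa\|^2$. The other coordinates of $X_g$ are independent of both and have a
fixed law, so they can be discarded. Write $\varphi_a$ for the $\mathcal N(0,a)$ density, $\delta_y$ for
a point mass, and $\|\cdot\|$ for the total variation norm of a measure.

If $\Delta\ge2\omega/\pi$, then $e^{-I}=K^{-1/2}$. Take all $s_g=0$, with either all $\beta_g=0$ or all
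$\beta_g=\tau=c'K^{-1/2}$. For small $c'$ the two laws are within total variation distance
$(1-2\alpha)/2$, and the argument of Step 5 gives the bound. From now on let $\Delta<2\omega/\pi$, and
put
\[
\epsilon=e^{-I},\qquad\tau=\epsilon/L^2,\qquad q_0=(1-\pi_0)/4 .
\]
All estimates below are uniform in $\Delta$.

\emph{Step 1: the pre-trends.} Split the $\mathcal N(0,L)$ law as $N_{\rm in}+N_{\rm out}$, according to
whether $|s|<\Delta$. Let $\Lambda=(1-2q_0)\delta_0+q_0N_{\rm in}$ and $A(s)=e^{-s^2/(2L)}$. Then
$\Lambda=A\Lambda_0$, where $\Lambda_0$ is $(1-2q_0)\delta_0$ plus $q_0(2\pi L)^{-1/2}$ times Lebesgue
measure on $(-\Delta,\Delta)$. This measure is symmetric with mass at most one. Take $\rho$ from
Lemma~\ref{lem:mask}, and put
\[
\nu_0=\epsilon\Lambda_0-\rho,\qquad\nu=A\nu_0=\epsilon\Lambda-A\rho .
\]
By Cauchy--Schwarz, $\|A\rho\|_1\le C\sqrt L$. With $\varsigma=L/(L+1)$, completing the square gives
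\[
(\nu*\varphi_1)(x)=\sqrt\varsigma\,e^{-x^2/(2L+2)}\,(\nu_0*\varphi_\varsigma)(\varsigma x).
\]
By Plancherel's identity, Lemma~\ref{lem:mask} and $\varsigma L\ge L-1$,
\begin{equation}\label{eq:xpart}
\int\frac{(\nu*\varphi_1)^2}{\varphi_{L+1}}\,dx
\le\sqrt{2\pi(L+1)}\,\|\nu_0*\varphi_\varsigma\|_2^2\le\frac{CL}{K}.
\end{equation}

\emph{Step 2: the post-treatment means.} Let $\ell=\lceil L\rceil$. Bernstein's inequality states that a
polynomial $P$ of degree at most $\ell$ satisfies
$|P'(y)|\le\ell(B^2-y^2)^{-1/2}\sup_{[-B,B]}|P|$ for $|y|<B$. Since $\tau\le B/2$ for large $K$, the
functional $P\mapsto P(\tau)-P(0)$ on such polynomials has norm at most $2\ell\tau/B$. By the
Hahn--Banach and Riesz theorems there is a signed measure $\zeta$ on $[-B,B]$ with $\|\zeta\|\le CL\tau$
whose moments of orders $0,\dots,\ell$ equal those of $\delta_\tau-\delta_0$. In particular $\zeta$ has
total mass zero. Put $\zeta'=\delta_\tau-\delta_0-\zeta$.

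For a finite signed measure $m$ on $[-B,B]$ with moments $m_k$,
\[
\|m\|_\ast^2:=\int\frac{(m*\varphi_{\sigma_0^2})^2}{\varphi_{\sigma_0^2}}
=\iint e^{yy'/\sigma_0^2}\,dm(y)\,dm(y')=\sum_{k\ge0}\frac{m_k^2}{\sigma_0^{2k}\,k!}.
\]
Hence
\begin{equation}\label{eq:ypart}
\|\zeta\|_\ast^2\le CL^2\tau^2,\qquad
\|\zeta'\|_\ast^2\le C\sum_{k>\ell}\frac{(B/\sigma_0)^{2k}}{k!}=o(1/K).
\end{equation}

\emph{Step 3: two priors.} The signed measure $\Xi=\epsilon^{-1}(A\rho)\otimes\zeta$ on pairs $(s,\beta)$
is supported on $\{|s|\ge\Delta,\ |\beta|\le B\}$ and has total mass zero. Its positive and negative
parts $\Xi^\pm$ have the same mass $q_1\le C\epsilon^{-1}L^{3/2}\tau=CL^{-1/2}$, which is below $q_0$ for
large $K$. Define the probability measures
\begin{align*}
\Pi_0&=\Lambda\otimes\delta_0+q_0N_{\rm out}\otimes\delta_0+\Xi^++(q_0-q_1)\delta_{(\Delta+1,0)},\\
\Pi_1&=\Lambda\otimes\delta_\tau+q_0N_{\rm out}\otimes\delta_0+\Xi^-+(q_0-q_1)\delta_{(\Delta+1,0)} .
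\end{align*}
Draw the $K$ cohorts independently from $\Pi_j$. Every cohort in $S^\ast$ then has $\beta_g=j\tau$. Each
cohort is exactly flat with probability $1-2q_0>\pi_0$. So with probability $1-o(1)$ the configuration
lies in $\mathcal P$ and $\mathcal H=\{j\tau\}$. Setting $\theta_g=j\tau$ and $V_g=\beta_g-j\tau$ for all
$g$ makes the effects homogeneous, with parallel trends on $S^\ast$.

\emph{Step 4: the priors are indistinguishable.} Let $p_j$ be the density of one cohort's data under
$\Pi_j$. By construction,
\[
\Pi_1-\Pi_0=\Lambda\otimes\zeta'+\epsilon^{-1}\,\nu\otimes\zeta .
\]
Moreover $p_0(x,y)$ is at least $(\Lambda*\varphi_1)(x)\varphi_{\sigma_0^2}(y)$. It is also at least
$q_0\varphi_{L+1}(x)\varphi_{\sigma_0^2}(y)$, because $\Lambda+q_0N_{\rm out}\ge q_0\mathcal N(0,L)$. Use
the first bound for the first term of the difference and the second bound for the second. By
\eqref{eq:xpart} and \eqref{eq:ypart},
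\[
\chi^2:=\iint\frac{(p_1-p_0)^2}{p_0}
\le2\|\zeta'\|_\ast^2+\frac{2}{q_0\epsilon^2}\cdot\frac{CL}K\cdot CL^2\tau^2
\le o(1/K)+\frac{C}{LK}.
\]
The total variation distance between the two laws of the full sample is at most
$\frac12\{(1+\chi^2)^K-1\}^{1/2}=o(1)$.

\emph{Step 5: conclusion.} For any estimator, the probabilities of $|\tilde\theta|\ge\tau/2$ under the
first law and of $|\tilde\theta-\tau|\ge\tau/2$ under the second sum to at least one minus their total
variation distance. Discarding the configurations outside $\mathcal P$ costs $o(1)$, so $R\ge c\tau$. An
interval in the definition of $R_\alpha$ contains $j\tau$ with probability at least $1-\alpha-o(1)$ under
law $j$. Under the first law it therefore contains both $0$ and $\tau$ with probability at least
$(1-2\alpha)/2-o(1)$. This gives $R_\alpha\ge c\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:root}]
Constants may now depend on $\varrho$. Here $D=2\omega/\pi$, $I=L/2$ and $n=O(\omega)$, so
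$L^{Cn}=K^{o(1)}$. Let $\xi$ and $f$ be as in Appendix~\ref{app:kernel}. Since
$\|f\|_2^2\le\|f_0\|_2^2=K^{o(1)}$, Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:two}
\int_{\|t\|\le\omega}\hat f^2e^{\|t\|^2/2}\,dt\le K^{o(1)},\qquad
\int_{\|t\|>\omega}\hat f^2\,dt\le K^{-1/2+o(1)} .
\end{equation}
We also have $d\le\sqrt{\omega/D}\le C$, $b_n=\sqrt{2-1/L}\ge1$ and
$\sum_{j<n}d/b_j\le\int_0^Ddu/b(u)=1$. By \eqref{eq:var},
$\E\|\xi\|^2\le\eta^2/4+(p/2)\sum_jd/b_j\le C$.

Let $\xi'$ be an independent standard normal vector conditioned on
$\|\xi'\|\le(\varrho-2/\pi)\omega/2$. Let $f_1$ be the density of $\xi+\xi'$, and take
$h=f_1*f_1/\|f_1\|_2^2$. This kernel vanishes for $\|\mu\|\ge\varrho\omega$, so it is credible. Since
$\E\|\xi+\xi'\|^2\le C$, a fixed ball carries half the mass of $f_1$, and so $\|f_1\|_2^2\ge c$. The
conditioning event fails with probability at most $CK^{-c}$, so the characteristic function of $\xi'$ is
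within $CK^{-c}$ of $e^{-\|t\|^2/2}$. Consequently
\[
0\le\hat h(t)\le C\hat f(t)^2\big(e^{-\|t\|^2}+K^{-c}\big).
\]
By \eqref{eq:two} and $|\hat f|\le1$, we get $a_0=o(K^{-1/2})$ and
\[
a_1\le C\int e^{-\|t\|^2/2}(1+\|t\|)\,dt+K^{-c+o(1)}=O(1).
\]
Proposition~\ref{prop:finite} completes the proof.
\end{proof}

\end{document}
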